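# Age of Processed Information: A Nearly Tight Cube-Root Gap and a (1+ε)-Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitoring systems need information that is both fresh and processed. We consider $N$ sensors that share a reliable slotted channel, where sensor $i$ has a dedicated non-preemptive processor with constant processing time $D_i$. Nikunram, Meesena, Turner and Supittayapornpong derived a convex lower bound on the weighted average age of processed information and gave policies within a factor $2$ of it. We replace this factor by an additive loss. A randomized algorithm, polynomial in the longest target period, constructs a cyclic policy in which the expected average age of every sensor $i$ exceeds its term in the lower bound by only $O((D_i\ln(D_i+1))^{1/3})$ slots. The exponent $1/3$ is optimal: for all large $D$, there is a system with processing times in $[D,3D]$ in which every policy loses $\Omega((D/\ln D)^{1/3})$ slots on weighted average. We also give a deterministic policy that is $(1+\varepsilon)$-optimal on every system and is computed in polynomial time for each fixed $\varepsilon>0$.

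## I. Introduction

In vehicle control and health monitoring, a measurement becomes useful only after it has been delivered and processed. The sensors compete for a wireless channel, and a packet that arrives while its processor is busy is lost. A scheduler must therefore serve each sensor often, regularly, and never too early.

Freshness is commonly measured by the age of information [2], [3]. Nikunram et al. [1] introduced the *age of information processed* (AoIP) for the system above. They proved a lower bound $L_B$ on its weighted average and designed three $2$-optimal policies, two of which are $4/3$-optimal when $\sum_i1/D_i\le1$. To our knowledge, these are the best guarantees for this model.

More is known about neighboring problems. When all $D_i=1$, the problem is essentially data broadcast, which has a $9/8$-approximation [4] and an approximation scheme [5]. Regular schedules have been built from randomly shifted arithmetic progressions [6], [7], and schedules with nearly or exactly equal gaps exist when all rates are small [8], [9]. Pinwheel scheduling [10]–[13] bounds the gaps only from above, while [14] bounds them from below but maximizes a throughput objective. In our problem, the gaps have hard lower bounds and a quadratic cost, and fast and slow sensors are present together. Independent random shifts can perturb a gap of length $p$ by order $\sqrt p$, which calls for a safety margin of order $\sqrt{D_i}$. We obtain a smaller margin by coordinating the sensors at every time scale.

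Write $\phi(x)=(x\ln(x+1))^{1/3}$. This paper makes three contributions:

- The randomized *Balanced* policy loses, in expectation, $O(\phi(D_i))$ slots at each node $i$ relative to the lower bound (Theorem 2). The loss does not depend on $N$, the weights, the load, or the other processing times. The computation is polynomial in the longest target period.
- On some systems with $D\le D_i\le3D$, every policy loses $\Omega((D/\ln D)^{1/3})$ slots on weighted average (Theorem 1). The worst-case gap between $L_B$ and the optimum is thus determined up to a factor $O((\ln D)^{2/3})$.
- The deterministic *Frame* policy is $(1+\varepsilon)$-optimal on every system (Theorem 3). It covers the systems with small ages, where an additive guarantee says little.

Section II states the model. Section III recalls the drop-free reduction, proves the new lower bound, and prepares a sampling lemma. Section IV presents the two policies, and Section V concludes.

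## II. System Model

### A. Network and Processors

We use the model of [1]. In each slot $t=1,2,\dots$, at most one of $N$ nodes transmits a freshly generated packet, which arrives one slot later. Node $i$ has a weight $w_i>0$ and a processing time $D_i\in\mathbb N$. Its transmission in slot $t$ is dropped if it had an accepted transmission in one of the preceding $D_i-1$ slots. Otherwise the transmission is accepted.

### B. Age of Information

The unprocessed age $A_i^U$ and the AoIP $A_i^P$ start at $1$ and increase by one per slot, with two exceptions. A transmission in slot $t$ sets $A_i^U(t+1)=1$. An accepted transmission in slot $t$ sets $A_i^P(t+D_i+1)=D_i+1$.

### C. System Objective

For a policy $\pi$, let
$$\bar A_i^\pi=\limsup_{T\to\infty}\frac1T\sum_{t\le T}A_i^P(t),\qquad J^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t\le T}\sum_iw_iA_i^P(t).$$
Let $J^*=\inf_\pi J^\pi$ and $\bar w=\frac1N\sum_iw_i$. A policy is *$k$-optimal* if $J^\pi\le kJ^*$. Running times count real arithmetic operations, including roots and logarithms. All constants in $O(\cdot)$ are absolute.

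## III. Drop-free Policies and Preliminary

### A. Drop-free Policies

The facts in this subsection are from [1]. Deleting dropped transmissions does not change any AoIP. It therefore suffices to consider *drop-free* policies, in which all inter-delivery times of node $i$ are at least $D_i$.

For such policies, $A_i^P(t+D_i)=A_i^U(t)+D_i$. If the transmissions of node $i$ cut $(0,T]$ into intervals of lengths $I_1,I_2,\dots$, then
$$\frac1T\sum_{t\le T}\big(A_i^U(t)+D_i\big)=D_i+\frac12+\frac1{2T}\sum_mI_m^2. \tag{1}$$
A node with constant inter-delivery time $p$ thus has average AoIP
$$\ell_i(p)=D_i+\frac{p+1}2 .$$

Given a drop-free policy with finite $J^\pi$, we may pass to a sequence of horizons along which, for every $i$, (1) converges to some $a_i$ and the transmission rate converges to some $r_i$. By the Cauchy–Schwarz inequality,
$$0<r_i\le1/D_i,\qquad a_i\ge\ell_i(1/r_i),\qquad \sum_iw_ia_i\le NJ^\pi. \tag{2}$$

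Call a vector $p$ of periods *admissible* if $p_i\ge D_i$ for all $i$ and $\sum_i1/p_i\le1$. Then
$$J^*\ge L_B:=\min_{p\text{ admissible}}\frac1N\sum_iw_i\ell_i(p_i).$$
By the KKT conditions, the minimizer has the form
$$p_i^*=\max\{D_i,\sqrt{\lambda/w_i}\}, \tag{3}$$
where either $\lambda=0$ or $\sum_i1/p_i^*=1$.

### B. Lower Performance Bound

We show that $L_B$ cannot be approached more closely than a cube root, up to logarithms. We build a system whose processing times encode a set $S$. A policy too close to $L_B$ would reveal $S$ through a signal that is too small to carry so much information.

Let $e(x)=e^{2\pi\mathrm ix}$ and $\hat f(k)=\int_0^1f(x)e(-kx)\,dx$. The following lemma is proved in the Appendix.

**Lemma 1 (Incompressible Spectrum).** *There is a constant $c_0>0$ such that, for every $M\ge1$, the set $\mathcal K=\{2M,\dots,3M-1\}$ has a nonempty subset $S$ with the following property. Let $f$ be a real integrable function on $[0,1)$. Let $\alpha\in\mathbb C^{\mathcal K}$ vanish outside $S$ and satisfy $|\alpha_k|\ge1$ on $S$. If $\sum_{k\in\mathcal K}|\hat f(k)-\alpha_k|\le M/100$, then $\|f\|_1\ge c_0\sqrt M$.*

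**Theorem 1 (Cube-root Lower Bound).** *There is a constant $c>0$ such that, for every sufficiently large integer $D$, some system with $D\le D_i\le3D$ and $\sum_i1/D_i\le1$ satisfies*
$$J^*\ge L_B+c\,\bar w\,(D/\ln D)^{1/3}.$$

*Proof.* Put $M=\lfloor(D/\ln D)^{2/3}\rfloor$ and $T=6MD$, and take $S$ from Lemma 1. The system has two kinds of nodes:

- For each $l\in S$, there is a *marker* with $D_l=\lceil T/l\rceil\in(2D,3D]$ and weight $1/|S|$.
- There are $B=\lfloor D(1-\sum_{l\in S}1/D_l)\rfloor$ *bulk nodes*, each with processing time $D$ and weight $1/B$.

Then $1-1/D<\sum_i1/D_i\le1$, so $p_i^*=D_i$. Also $\bar w=2/N$, and every weight is at least $1/D$.

Fix a drop-free policy of finite cost. All time averages below are taken along the horizons used in (2). Let $\xi_i=a_i-\ell_i(D_i)\ge0$ and $\Gamma=\max\{1,\sum_iw_i\xi_i\}$. By (2),
$$r_i\ge\frac1{D_i+2\xi_i},\qquad 1-r_iD_i\le\frac{2\xi_i}{D_i}. \tag{4}$$
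Since $\sum_iw_i\xi_i\le N(J^\pi-L_B)$, it suffices to prove $\Gamma=\Omega((D/\ln D)^{1/3})$.

**Step 1: the marker count is almost constant.** Consider the $D$ slots ending at $\lfloor t\rfloor$. Let $Z(t)$ count the marker transmissions in them, $Y(t)$ the bulk nodes absent from them, and $I(t)$ the idle slots. Each bulk node appears at most once, so
$$R(t):=Z(t)-(D-B)=Y(t)-I(t).$$
By (4), the average of $Y$ is $\sum_{\rm bulk}(1-Dr_i)\le2\Gamma$. The average of $I$ is
$$D\Big(1-\sum_ir_i\Big)\le1+\frac2D\sum_i\xi_i\le1+2\Gamma.$$
Hence the average of $|R|$ is at most $5\Gamma$.

**Step 2: markers are rarely late.** Let marker $l$ transmit at times $t_0<t_1<\cdots$, and put $\tau=T/l$. Call it *late* on $\bigcup_m[t_m+\tau,t_{m+1})$. By (4), it is late for a fraction $1-r_l\tau\le(1+2\xi_l)/(2D)$ of the time.

Let $\delta_l$ be its late time in a window $W=[v,v+T)$, where $v$ is an integer. Averaged over $v$, the sum $\sum_l\delta_l$ is at most $9M^2\Gamma$. By Markov's inequality, some window after the first transmissions of all markers satisfies
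$$\frac1T\int_W|R|\le15\Gamma,\qquad\sum_{l\in S}\delta_l\le27M^2\Gamma. \tag{5}$$

**Step 3: the count reveals $S$.** Marker $l$ contributes $Z_l=\sum_m\mathbf 1_{[t_m,t_m+D)}$ to $Z$. Let $h_l$ be the $\tau$-periodic indicator of $[0,D)$. We define a nondecreasing step function $\sigma$ with $Z_l(t)=h_l(t-\sigma(t))$.

On $[t_m,t_m+\tau)$, set $\sigma=t_m-m\tau$. Cut the late time at the integers. At the left end of a piece of length $s\le1$, let $\sigma$ jump by $s$. On that piece, $t-\sigma(t)$ lies in $[(m+1)\tau-s,(m+1)\tau)$, where $h_l$ vanishes, as required. The jumps in $W$ have total size $\delta_l$.

By telescoping, $Z_l$ equals on $W$ a fixed shift of $h_l$ plus one term $\mathbf 1_{\{t\ge a\}}g(t)$ for each jump, where $a$ is the time of the jump. For a jump of size $s$, the function $g$ is $\tau$-periodic and $|g|$ has integral at most $2s$ per period.

Let $k\in\mathcal K$. Split $[a,v+T)$ into at most $l$ full periods and a remainder. The full periods give a geometric series with ratio $e(-k/l)$. Since $|k-l|<l/2$,
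$$\left|\int_a^{v+T}g(t)e(-kt/T)\,dt\right|\le2s\left(1+\min\Big\{l,\frac l{2|k-l|}\Big\}\right).$$
For large $M$, the sum of these bounds over $k\in\mathcal K$ is at most $8sM\ln M$.

Now let $f(x)=4R(v+Tx)$, and let $\alpha_k$ be the contribution of the fixed shifts to $\hat f(k)$. The only multiple of $l$ in $\mathcal K$ is $l$ itself. Thus $\alpha_k=0$ outside $S$, while for $k\in S$,
$$|\alpha_k|=\frac4\pi\sin\frac{\pi k}{6M}\ge\frac4\pi\sin\frac\pi3>1.$$
By (5), we have $\|f\|_1\le60\Gamma$ and
$$\sum_{k\in\mathcal K}|\hat f(k)-\alpha_k|\le\frac4T\cdot8M\ln M\cdot27M^2\Gamma=\frac{144M^2\Gamma\ln M}D.$$
Lemma 1 gives either $\Gamma>D/(14400M\ln M)$ or $\Gamma\ge c_0\sqrt M/60$. Both bounds are $\Omega((D/\ln D)^{1/3})$. ∎

### C. Preliminary of Performance Guarantee

The function $\phi$ is increasing and concave on $[0,\infty)$, with $\phi(0)=0$. For $x\ge1$, it satisfies $\phi(x)\le x$, $\phi(x)^2=O(x)$, and $2^{1/3}\le\phi(2x)/\phi(x)\le2^{2/3}$. Summing geometric series gives, for $y\ge1$,
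$$\sum_{j\ge1:\,2^j\le2y}\phi(2^j)=O(\phi(y)),\qquad\sum_{j\ge1}\frac{\min\{y,2^j\}}{\phi(2^j)}=O\Big(\frac y{\phi(y)}\Big). \tag{6}$$

We use the following algorithmic form of Banaszczyk's theorem [15].

**Gram–Schmidt walk** (Bansal, Dadush, Garg and Lovett [16]). *Given vectors $v_1,\dots,v_n$ of Euclidean norm at most $b$, a randomized polynomial-time algorithm finds signs $\epsilon_a\in\{\pm1\}$ such that $\mathbb E\exp\langle z,\sum_a\epsilon_av_a\rangle\le\exp(20b^2\|z\|^2)$ for every vector $z$.*

We need a version with more than two choices. It follows by repeated halving, a standard device [17], [18].

**Lemma 2 (Balanced Sampling).** *Let $X_1,\dots,X_n$ be mean-zero random vectors of norm at most $b$, each of which can be sampled. In randomized polynomial time, one can select a possible value $x_a$ of each $X_a$ such that, for every $z$,*
$$\mathbb E\exp\Big\langle z,\sum_ax_a\Big\rangle\le\exp(28b^2\|z\|^2).$$

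*Proof.* Choose $R$ with $n\le2^R<2n$. For each $a$, draw a list of $2^R$ independent samples of $X_a$. Let $\Sigma$ be the sum over $a$ of the list averages. Hoeffding's lemma gives $\mathbb Ee^{\langle z,\Sigma\rangle}\le e^{b^2\|z\|^2/2}$.

For $r=R,\dots,1$, pair the $2^r$ entries of each list. Keeping one member of a pair $(v,v')$, and averaging over the halved list, changes $\Sigma$ by $\pm2^{-r}(v-v')$. Choose the signs for all pairs in all lists by one Gram–Schmidt walk. Conditionally on the past, this round contributes a factor of at most $\exp(20\cdot4^{1-r}b^2\|z\|^2)$.

At the end, each list has one entry $x_a$, and $\Sigma=\sum_ax_a$. The claim follows from $1/2+80/3<28$. ∎

## IV. Scheduling Policies

### A. Balanced Policy

The policy gives each packet a *virtual time* and serves the packets in that order. The virtual times of a node follow an arithmetic progression plus slowly varying offsets, one for each dyadic scale. The offsets are chosen jointly, from coarse scales to fine ones, so that the total traffic stays even.

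Fix an admissible vector $p$. With an absolute constant $C_1>0$ chosen in the proof of Theorem 2, set
$$q_i=\max\{\lceil p_i\rceil,\ D_i+\lceil C_1\phi(D_i)\rceil\},\qquad P=\max_iq_i,\qquad H=P^2.$$
Then $q_i\ge2$, $\sum_i1/q_i\le1$, and $N\le P$. Node $i$ has packets $k=0,\dots,K_i-1$, where $K_i=\lceil H/q_i\rceil$.

**Offsets.** Fix a node and omit its index. Its *levels* are $j=1,\dots,n$, where $n=\lceil\log_2q\rceil$. Put $x_j=2^j$ for $j<n$ and $x_n=q$. Let $m_j=\lceil2^j/\phi(2^j)\rceil$.

Level $j$ has *knots* $\theta_0,\theta_1,\dots\in\mathbb Z/2x_j\mathbb Z$, as many as the packets require. For $k=am_j+s$ with $0\le s<m_j$, define the following, with residues taken in $\{0,\dots,2x_j-1\}$:
$$\delta=(\theta_{a+1}-\theta_a)\bmod2x_j,\qquad z=\big(\theta_a+\lfloor s\delta/m_j\rfloor\big)\bmod2x_j,$$
$$o_j(k)=\min\{z,\ 2x_j-1-z\}.$$
Thus $z$ moves around a circle from one knot to the next, and the circle is folded onto $\{0,\dots,x_j-1\}$. The virtual time of packet $k$ is
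$$u_k=kq+\sum_{j=1}^no_j(k).$$

**Example:** At level $2$ with $x_2=4$, we have $m_2=3$. The knots $\theta_0=6$ and $\theta_1=3$ give $z=6,7,1,3$ for $k=0,1,2,3$. The offsets are $1,0,1,3$.

The *reference law* makes all knots of all nodes independent and uniform. Let $V(t)$ be the number of packets with virtual time at most $t$. Let $V_0(t)$ be its mean under the reference law, and put $U=V-V_0$.

**Lemma 3 (Virtual Times).** *There is an absolute constant $C_2$ for which the following hold.*

1. *For every choice of knots, $u_k\in[kq,kq+3q)$ and $|u_{k+1}-u_k-q|\le C_2\phi(q)$. Moreover, $|U(t)|\le3P$ for all $t$.*
2. *Under the reference law, $o_j(k)$ is uniform on $\{0,\dots,x_j-1\}$, and $V_0(t)-V_0(t-1)\le1$.*

*Proof.* The offsets of a packet sum to less than $q+2^n<3q$. Folding does not increase distances, so
$$|o_j(k+1)-o_j(k)|\le\lceil2x_j/m_j\rceil\le2\phi(2^j)+1.$$
Summing over $j$ and using (6) gives $C_2$. Each $t$ lies in at most three of a node's windows $[kq,kq+3q)$, and only those packets contribute to $U(t)$. Hence $|U(t)|\le3N\le3P$.

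Under the reference law, $\theta_a$ is uniform and independent of $\delta$. So $z$ is uniform, and the two-to-one folding makes $o_j(k)$ uniform. The total offset therefore has a law that does not depend on $k$. It is uniform modulo $q$ because $o_n(k)$ is. Thus $\sum_k\Pr(u_k=t)\le1/q$, and summing over nodes finishes the proof. ∎

**Choosing the knots.** For a finitely supported function $f$ on $\mathbb Z$, define the Euclidean norm
$$\|f\|_j^2=\sum_t\big(f(t)-f(t-1)\big)^2+4^{-j}\sum_tf(t)^2.$$

The knots are fixed in stages. We go from the highest level down to level $1$. At each level, one stage fixes the even-numbered knots of all nodes, and the next fixes the odd-numbered ones.

Throughout, we track the mean of $V$ when the fixed knots have their chosen values and the others follow the reference law. For a knot $\theta$ of the current stage, let $X_\theta$ be the change in this function caused by fixing $\theta$ alone. It has mean zero when $\theta$ is uniform.

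A packet depends on at most one knot of the stage. Therefore, fixing all knots of the stage changes the tracked function by exactly $\sum_\theta X_\theta$.

> **Algorithm 1: Balanced Policy**
>
> 1. In each stage at level $j$, choose the knots by applying Lemma 2 to the vectors $X_\theta$ in the norm $\|\cdot\|_j$.
> 2. Put $H'=H+4P$. Add dummy packets at virtual times in $\{0,\dots,H'-1\}$ so that $\lfloor t+1-V_0(t)\rfloor$ of them have virtual time at most $t$.
> 3. Sort all packets by virtual time, breaking ties arbitrarily, and assign them consecutive slots starting from $1$. The slots of dummy packets are idle.
> 4. Node $i$ transmits in its first assigned slot. It transmits in a later assigned slot only if its preceding assigned slot is at least $D_i$ slots earlier.
> 5. Repeat this cycle forever.

Step 2 is possible by Lemma 3. Real packets have virtual times below $H+3P$, so the cycle has exactly $H'$ slots and ends with $P$ idle slots. Together with Step 4, this makes the policy drop-free.

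The vectors $X_\theta$ have dimension $O(H)$ and are obtained by convolving explicit distributions. Hence the running time is polynomial in $P$. Once the cycle is computed, each node needs only its own list of slots.

The next lemma controls $U$ on all time scales at once. For an integer interval $\mathcal I$, write $\operatorname{osc}(\mathcal I)=\max_{t,t'\in\mathcal I}|U(t')-U(t)|$.

**Lemma 4 (Even Traffic).** *There is an absolute constant $c_1>0$ such that, under Algorithm 1, every fixed integer interval $\mathcal I$ of length at most $y$, where $y\ge1$, satisfies*
$$\Pr\big(\operatorname{osc}(\mathcal I)>\gamma\phi(y)\big)\le(y+1)^{2-c_1\gamma^2}\qquad\text{for all }\gamma>0.$$

*Proof.* Consider a stage at level $j$, and condition on all earlier stages. A knot $\theta$ affects at most $2m_j$ packets, all from one node. Compare the laws of such a packet's virtual time before and after $\theta$ is fixed.

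Both laws are supported on a common interval of $2^{j+1}$ integers, because all higher levels are already fixed. Both have point probabilities at most $2^{1-j}$. For $j=1$ this is trivial. For $j>1$ it holds because $o_{j-1}(k)$ is still uniform and independent of the other offsets.

The function $X_\theta$ is the sum, over these packets, of the differences of the two distribution functions. Each $t$ lies in at most three of their windows, so
$$|X_\theta(t)|\le3,\qquad|X_\theta(t)-X_\theta(t-1)|\le3\cdot2^{1-j}.$$
Both quantities vanish outside a set of $4m_j2^j$ integers. For every value of $\theta$, it follows that
$$\|X_\theta\|_j^2\le180\,m_j2^{-j}\le360/\phi(2^j). \tag{7}$$

Next fix $t,t'\in\mathcal I$. For any finitely supported $f$, Cauchy–Schwarz gives $|f(t')-f(t)|\le\sqrt y\,\|f\|_j$. It also gives
$$f(t)^2\le\sum_s|f(s)^2-f(s-1)^2|\le2\|f\|_2\,\|f(\cdot)-f(\cdot-1)\|_2\le2^j\|f\|_j^2.$$
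Hence the functional $f\mapsto f(t')-f(t)$ has norm at most $2\sqrt{\min\{y,2^j\}}$.

The function $U$ is the sum of the changes over all stages. Apply Lemma 2 and (7) conditionally at each stage, and multiply the bounds. By (6), for every real $\eta$,
$$\mathbb E\,e^{\eta(U(t')-U(t))}\le\exp\Big(O(\eta^2)\sum_{j\ge1}\frac{\min\{y,2^j\}}{\phi(2^j)}\Big)\le\exp\Big(O\Big(\frac{\eta^2y}{\phi(y)}\Big)\Big).$$
Since $\phi(y)^3/y=\ln(y+1)$, the Chernoff bound gives
$$\Pr\big(|U(t')-U(t)|>\gamma\phi(y)\big)\le2(y+1)^{-c_1\gamma^2}.$$
A union bound over at most $(y+1)^2/2$ pairs completes the proof. ∎

**Theorem 2 (Performance Guarantee of Balanced).** *There is an absolute constant $C$ with the following property. For every system and every admissible $p$, Algorithm 1 runs in time polynomial in $\max_ip_i$. It outputs a cyclic drop-free policy $\pi$, of cycle length $O(\max_ip_i^2)$, such that*
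$$\mathbb E\,\bar A_i^\pi\le D_i+\frac{p_i+1}2+C\big(D_i\ln(D_i+1)\big)^{1/3}\qquad\text{for every node }i.$$

*Proof.* Let $\gamma_0=\sqrt{8/c_1}$ and $C_0=C_2+5\gamma_0+3$. We choose $C_1$ so large that
$$q_i-D_i\ge C_0\phi(q_i)\qquad\text{for every }i. \tag{8}$$
To see that this is possible, put $a=q_i-D_i\ge C_1\phi(D_i)$. Concavity gives $\phi(q_i)\le\phi(D_i)+\phi(a)$. For large $C_1$, both terms are at most $a/(2C_0)$.

Fix a node and omit its index. By (8) and Lemma 3, its virtual times are increasing. Let $s_0<\dots<s_{K-1}$ be its assigned slots. Put $s_K=s_0+H'$ and $G_k=s_{k+1}-s_k$.

**Step 1: the assigned slots are regular.** The number of real and dummy packets with virtual time at most $t$ lies in $(t+U(t),\,t+1+U(t)]$. Therefore
$$u_k-1+U(u_k-1)<s_k\le u_k+1+U(u_k). \tag{9}$$
For $1\le h\le k<K$, let $\mathcal I_{k,h}=[(k-h)q-1,(k+3)q]$. This interval is not random and has length at most $5hq$. By (9) and Lemma 3,
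$$|s_k-s_{k-h}-hq|\le hC_2\phi(q)+2+\operatorname{osc}(\mathcal I_{k,h}). \tag{10}$$

Taking $h=1$ and integrating the tail bound of Lemma 4 gives
$$\mathbb E(G_k-q)^2=O(\phi(q)^2)=O(q)\qquad\text{for }k\le K-2.$$
For the last gap, (9) and $|U|\le3P$ give $G_{K-1}=O(P)$. Since $\sum_kG_k=H'$ and $Kq\ge H'-4P$,
$$\mathbb E\sum_kG_k^2=2qH'-Kq^2+\sum_k\mathbb E(G_k-q)^2\le qH'+O(H). \tag{11}$$

**Step 2: skipped slots cost little.** Let $B_k$ be the distance from $s_k$ back to the last slot, at or before $s_k$, in which the node transmits. If that slot is $s_{k-h}$, then all $h$ intervening gaps are shorter than $D$. Hence
$$B_k\le D\sum_{h=1}^k\mathbf 1\{s_k-s_{k-h}<hD\}.$$
By (8) and (10), the event in the $h$-th term forces
$$\operatorname{osc}(\mathcal I_{k,h})>5\gamma_0h\phi(q)\ge\gamma_0\phi(5hq).$$
By Lemma 4, this has probability at most $(hq)^{-6}$. Minkowski's inequality then gives
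$$(\mathbb EB_k^2)^{1/2}\le q\sum_{h\ge1}(hq)^{-3}=O(q^{-2}).$$
By Cauchy–Schwarz and Step 1,
$$\mathbb E\sum_kG_kB_k=O(K+P)=O(H). \tag{12}$$

**Step 3: the average age.** On $(s_k,s_{k+1}]$, the unprocessed age takes the values $B_k+1,\dots,B_k+G_k$. By (11) and (12),
$$\mathbb E\bar A^\pi=D+\frac1{H'}\,\mathbb E\sum_k\Big(\frac{G_k(G_k+1)}2+G_kB_k\Big)\le D+\frac{q+1}2+O(1).$$
Finally, $q\le p+C_1\phi(D)+1$. This proves the age bound and also shows that $P=O(\max_ip_i)$. ∎

**Corollary 1 (Weighted Average).** *Let $\bar D=\sum_iw_iD_i/\sum_iw_i$ and $\bar L=L_B/\bar w$. With $p=p^*$, the Balanced policy satisfies*
$$\mathbb EJ^\pi\le L_B+C\bar w\,\phi(\bar D)\le\Big(1+\frac{C\,(\ln(\bar L+1))^{1/3}}{\bar L^{2/3}}\Big)J^*.$$

*Proof.* The first inequality follows from Theorem 2 and the concavity of $\phi$. The second follows from $\bar D\le\bar L$ and $L_B\le J^*$. ∎

The ratio tends to $1$ whenever the weighted mean age $\bar L$ grows, even if some nodes are very fast. Since $J^\pi\ge L_B$ always holds, a single run has at most twice the stated additive loss with probability at least $1/2$. This can be checked by evaluating the cycle.

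Theorem 1 shows that no policy can replace $\phi(\bar D)$ by $o((\bar D/\ln\bar D)^{1/3})$ on all systems.

### B. Frame Policy

When ages are small, we compete with $J^*$ directly. The division into three classes and the use of short blocks follow Kenyon, Schabanel and Young [5]. The additional requirement here is to preserve every minimum separation $D_i$.

Let $\varepsilon=1/b$ for an integer $b\ge4$. We first schedule nodes with long periods, using a rounding that is standard in periodic scheduling [9], [10].

**Lemma 5 (Long Periods).** *Suppose a periodic set of slots, of density $\beta>0$ and period at most $F$, is available. Let some nodes have targets $p_i\ge\max\{D_i,2b^3F\}$ with $\sum_i1/p_i\le\beta$. These nodes can be scheduled in the available slots with all inter-delivery times in $[p_i,(1+4\varepsilon)p_i]$. The schedule is computed in time polynomial in $b$, $F$, $N$ and $\max_i\log p_i$.*

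*Proof.* Number the available slots consecutively, and put $M=b(b+1)$. Round $(1+\varepsilon)\beta p_i$ up to the next number $n_i$ of the form $Ma2^k$, with integers $b\le a<2b$ and $k\ge0$. Since $\beta p_i\ge2b^3\ge Mb$, we have $n_i\le(1+\varepsilon)^2\beta p_i$.

For a fixed $a$, the numbers $n_i$ form a divisibility chain. Take these nodes in nondecreasing order of $n_i$, and give each a free residue class modulo $n_i$, as in the construction of a prefix code. Fill one class modulo $M$ before opening another. This is possible because the occupied indices always form a union of classes modulo the current $n_i$.

Over all $b$ values of $a$, the number of classes modulo $M$ used is at most
$$\sum_i\frac M{n_i}+b\le\frac M{1+\varepsilon}+b=M.$$
Available slots whose indices differ by $n_i$ are at a distance within $F$ of $n_i/\beta$. Since $F\le\varepsilon p_i$, this distance lies in $[p_i,(1+4\varepsilon)p_i]$. ∎

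Define $L_0=2b^3(b+3)$ and $L_{j+1}=144b^7L_j^2$. For some $j\in\{0,\dots,b+2\}$, the nodes with $L_j<p_i^*\le L_{j+1}$ have total rate $\sum1/p_i^*\le1/(b+3)$. Call these nodes *medium*. Nodes with smaller $p_i^*$ are *fast*, and those with larger $p_i^*$ are *slow*.

Put $L=L_j$ and $F=72b^3L^2$. There are at most $L$ fast nodes, and each has $D_i\le L$.

A *frame* is a cyclic word of length at most $F$ whose letters are fast nodes, idle slots, and two symbols $\mathsf m$ and $\mathsf s$. It must contain $\mathsf s$ and every fast node, be drop-free for the fast nodes, and have its letters $\mathsf m$ spaced exactly $b+3$ apart.

> **Algorithm 2: Frame Policy**
>
> 1. For every frame, let $\beta$ be the density of $\mathsf s$. Minimize $\sum_{\rm slow}w_i\ell_i(p_i)$ subject to $p_i\ge\max\{D_i,\varepsilon p_i^*\}$ and $\sum_{\rm slow}1/p_i\le\beta$.
> 2. Select the frame that minimizes this value plus the weighted sum of the average AoIPs of its fast nodes.
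> 3. Repeat that frame forever. By Lemma 5, serve the slow nodes in the $\mathsf s$-slots with targets $p_i$, and the medium nodes in the $\mathsf m$-slots with targets $p_i^*$.

Lemma 5 applies because $\varepsilon L_{j+1}=2b^3F$ and $L\ge2b^3(b+3)$. Each minimization in Step 1 has a solution of the form (3), which can be found by sorting.

**Theorem 3 (Performance Guarantee of Frame).** *For every system, the Frame policy is $(1+O(\varepsilon))$-optimal. Consequently, for every $\varepsilon>0$, a $(1+\varepsilon)$-optimal policy can be computed deterministically in time $f(\varepsilon)$ times a polynomial in the input length, where $f$ depends only on $\varepsilon$.*

*Proof.* The number of frames is bounded in terms of $\varepsilon$, which gives the running time.

Let $H=18b^2L^2$. Fix a drop-free policy of cost at most $(1+\varepsilon)J^*$. Take $a_i$ and $r_i$ as in (2), using horizons divisible by $H$. Put $Q_i=2(a_i-D_i)-1$ and $\beta_0=\sum_{\rm slow}r_i$. We construct a good frame from this policy.

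**Step 1: select blocks.** Cut time into blocks of length $H$. The transmissions of a fast node cut each block into pieces. Let the *cost* of a block be the sum of its squared piece lengths over all fast nodes, weighted by $w_i$.

By (1), the mean block cost is at most $H\sum_{\rm fast}w_iQ_i$. The mean number of slow transmissions per block is $\beta_0H$. These two statistics take finitely many values. Hence a mixture of two blocks, in some proportions $x$ and $1-x$, has the same mean number of slow transmissions and no larger mean cost.

Take $\lfloor xb\rfloor$ copies of the first block and $\lfloor(1-x)b\rfloor$ copies of the second. This gives $b-1$ or $b$ blocks. Their total cost is at most $bH\sum_{\rm fast}w_iQ_i$, and they contain at least $b\beta_0H-H$ slow transmissions. Replace slow transmissions by $\mathsf s$ and medium transmissions by idle slots.

**Step 2: join the blocks.** After each block, append $3L$ slots. Every fast node transmits once in their middle third, and the remaining appended slots are idle. The resulting cyclic word is drop-free for the fast nodes.

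Each inter-delivery time is now a piece plus an extension. The extensions of one node total $3L$ per block. By the inequality $(u+v)^2\le(1+\varepsilon)u^2+(1+b)v^2$, its sum of squares grows by a factor of at most $1+\varepsilon$, plus at most $18bL^2=\varepsilon H$ per block.

**Step 3: reserve slots.** The current length is divisible by $b$. Insert $\mathsf{mss}$ after every $b$-th slot, starting from a uniformly random offset.

An inter-delivery time $I$ that contains $\nu$ insertion points becomes $I+3\nu$. Here $\nu\le I$ and $\mathbb E\nu=\varepsilon I$, so $\mathbb E(I+3\nu)^2\le(1+15\varepsilon)I^2$. Choose an offset for which the weighted sum of squares grows by at most this factor.

The result is a frame whose length is $(1\pm O(\varepsilon))bH$ and at most $4bH=F$. At least $2(b-1)H/b\ge H$ letters $\mathsf s$ were inserted, so $\beta\ge\beta_0/(1+O(\varepsilon))$. By (1), the fast nodes have total weighted age at most $(1+O(\varepsilon))\sum_{\rm fast}w_ia_i$.

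**Step 4: slow and medium nodes.** For this frame, the targets $p_i=\max\{(1+O(\varepsilon))/r_i,\ \varepsilon p_i^*\}$ are feasible in the algorithm's minimization. By (2),
$$\sum_{\rm slow}w_i\ell_i(p_i)\le(1+O(\varepsilon))\sum_{\rm slow}w_ia_i+\varepsilon NL_B.$$

For a medium node with $p_i^*=D_i$, we have $\ell_i(p_i^*)\le a_i$. For any other medium node, (3) gives $w_ip_i^*=\lambda/p_i^*$. Moreover, (3) implies
$$\lambda=\sum_i\lambda/p_i^*\le\sum_iw_ip_i^*\le2NL_B.$$
It follows that
$$\sum_{\rm medium}w_i\ell_i(p_i^*)\le\sum_{\rm medium}w_ia_i+\frac\lambda{2(b+3)}\le\sum_{\rm medium}w_ia_i+\varepsilon NL_B.$$

The algorithm selects a frame that is at least as good as this one, and Lemma 5 loses a further factor of at most $1+4\varepsilon$. Adding the three classes gives $J^\pi\le(1+O(\varepsilon))J^*$. Rescaling $\varepsilon$ proves the last assertion. ∎

## V. Conclusions and Future Research

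For reliable channels and constant processing times, the worst-case distance between the optimal AoIP and the lower bound of [1] is the cube root of the processing time, up to logarithmic factors. The Balanced policy attains this order for every node, in expectation. The Frame policy lowers the approximation factor from $2$ to $1+\varepsilon$ on all systems.

The results are theoretical. We have not optimized the constants, the function $f$ in Theorem 3 grows very quickly, and we do not improve the bound of [1] on the maximum AoIP. It remains open to close the factor $(\ln D)^{2/3}$ between Theorems 1 and 2, and to obtain the cube-root guarantee with a simple index rule.

## References

[1] C. Nikunram, W. Meesena, S. J. Turner, and S. Supittayapornpong, "Minimizing age of processed information in wireless networks," arXiv:2210.00956, 2022.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

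[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[4] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, 2002.

[5] C. Kenyon, N. Schabanel, and N. Young, "Polynomial-time approximation scheme for data broadcast," *STOC*, 2000.

[6] D. Kempe, L. J. Schulman, and O. Tamuz, "Quasi-regular sequences and optimal schedules for security games," *SODA*, 2018.

[7] R. Kleinberg and N. Immorlica, "Recharging bandits," *FOCS*, 2018.

[8] J. Frisch, W. Hann-Caruthers, and P. Vahidi Ferdowsi, "Quasi-regular sequences," arXiv:1909.13320, 2019.

[9] A. Bar-Noy, A. Nisgav, and B. Patt-Shamir, "Nearly optimal perfectly periodic schedules," *Distrib. Comput.*, 2002.

[10] L. Gąsieniec et al., "Perpetual maintenance of machines with different urgency requirements," *J. Comput. Syst. Sci.*, 2024.

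[11] A. Kawamura, "Proof of the density threshold conjecture for pinwheel scheduling," *Proc. Natl. Acad. Sci.*, 2026.

[12] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[13] "Pinwheel density for large minimum periods and Bamboo Garden Trimming," arXiv:2612.50834.

[14] J. Sgall, H. Shachnai, and T. Tamir, "Periodic scheduling with obligatory vacations," *Theor. Comput. Sci.*, 2009.

[15] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Struct. Algorithms*, 1998.

[16] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," *STOC*, 2018.

[17] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, 1986.

[18] R. Dwivedi and L. Mackey, "Kernel thinning," *COLT*, 2021.

## Appendix: Proof of Lemma 1

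Call $S\subseteq\mathcal K$ *compressible* if some $f$ and $\alpha$ satisfy the hypotheses of the lemma with $\|f\|_1<c_0\sqrt M$. The empty set is compressible, by taking $f=0$. It therefore suffices to show that fewer than $2^M$ sets are compressible.

Given such an $f$, form its Fejér mean
$$g(x)=\sum_{|k|<6M}\Big(1-\frac{|k|}{6M}\Big)\hat f(k)\,e(kx),$$
which is real. The Fejér kernel is nonnegative and has average $1$ on every translate of the grid of $12M$ equally spaced points. Hence
$$\frac1{12M}\sum_{s=0}^{12M-1}\Big|g\Big(\frac s{12M}\Big)\Big|\le\|f\|_1.$$
Round each of these samples toward zero to a value $u_s\sqrt M/40$ with $u_s\in\mathbb Z$. Then $\sum_s|u_s|\le480c_0M$.

We show that the vector $u$ nearly determines $S$. Let
$$b_k=\frac1{12M}\sum_s\frac{u_s\sqrt M}{40}\,e\Big(-\frac{ks}{12M}\Big).$$
Since $g$ has degree below $6M$, the discrete Parseval identity gives
$$\sum_{k\in\mathcal K}\Big|b_k-\Big(1-\frac k{6M}\Big)\hat f(k)\Big|^2\le\frac M{1600}.$$
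At most $0.04M$ of the differences in this sum have modulus at least $1/8$. By hypothesis, at most $0.08M$ indices satisfy $|\hat f(k)-\alpha_k|\ge1/8$.

For every other index, the inequality $1/2\le1-k/(6M)\le1$ gives $|b_k|>5/16$ if $k\in S$, and $|b_k|<1/4$ if $k\notin S$. Thus $S$ differs in at most $0.12M$ elements from the set $\{k\in\mathcal K:|b_k|\ge1/4\}$, which depends only on $u$. By the entropy bound for binomial sums, each $u$ accounts for at most $2^{0.53M}$ sets $S$.

For any $z\in(0,1)$, the number of possible vectors $u$ is at most
$$z^{-480c_0M}\sum_{u\in\mathbb Z^{12M}}z^{\|u\|_1}=z^{-480c_0M}\Big(\frac{1+z}{1-z}\Big)^{12M}.$$
With $z=1/200$ and a sufficiently small absolute constant $c_0$, this is at most $2^{M/4}$. Hence at most $2^{0.78M}<2^M$ sets are compressible. ∎
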